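\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\def\RR{\mathbb{R}}
\def\ZZ{\mathbb{Z}}
\def\XX{\mathbb{X}}
\def\BB{\mathbb{B}}
\def\K{\mathcal{K}}
\def\E{\mathcal{E}}
\def\D{\mathcal{D}}
\def\W{W_{p,b}}

\title{A short proof of the feasibility of minimum Sobolev norm
interpolation of derivative data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chandrasekaran, Gorman, and Mhaskar proved that the values and derivatives
of a function at scattered points of a metric measure space can be matched
by a diffusion polynomial which is also a near best approximation in an
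$L^p$ Sobolev norm, and whose degree is inversely proportional to the
minimal separation of the points. We give a short, self-contained proof of
this theorem for all $1\le p\le\infty$ and the full range of smoothness.
The interpolant is written down as a geometric series. The only kernel
estimate required is derived from the Gaussian bound by means of a Fourier
series in one variable. Duality, regular measures, Tauberian theorems, and
polynomial inequalities are not needed. The proof also yields uniformly
bounded linear interpolatory operators.
\end{abstract}

\section{Introduction}

A classical theorem of Faber says that no choice of nodes on an interval
makes Lagrange interpolation converge uniformly for all continuous
functions. The obstacle disappears if the degree is allowed to be larger
than the number of conditions requires. Erd\H{o}s~\cite{erdos} began a
systematic study of this phenomenon, and Szabados~\cite{szabados} showed
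that a degree proportional to the reciprocal of the minimal angular
separation of the nodes permits both interpolation and near best
approximation.

Mhaskar, Narcowich, Sivakumar, and Ward~\cite{mnsw} found a duality
principle in Banach spaces which extends such results to several variables.
Chandrasekaran, Jayaraman, and Mhaskar~\cite{cjm} used it to interpolate
function values on the torus with control of a Sobolev norm. Mhaskar and
Poggio~\cite{mp} later gave a direct construction, in which a combination
of localized kernels is added to a filtered Fourier sum. Their
interpolation theorem concerns function values on the torus and the uniform
norm.

For Birkhoff interpolation, where derivatives are prescribed as well, a
very general theorem is due to Chandrasekaran, Gorman, and
Mhaskar~\cite[Theorem~2.2]{cgm}. Theirs is the only proof known to us in
this generality. It starts from the theory of regular measures and a
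Tauberian theorem, both quoted from earlier papers. From these it obtains
bounds for operators between Lebesgue spaces with different measures,
Bernstein and Nikolskii inequalities, and a representation by a Green-type
kernel. It then proves coefficient inequalities and an approximation
theorem for combinations of derivatives of this kernel, and concludes with
the duality argument of~\cite{mnsw,cjm}.

In this paper we prove the same theorem directly. Let $\sigma_N f$ be a
filtered partial sum of degree $<N$ of the target function $f$. Let
$\E_Nf$ be the combination of bump functions at the nodes which has the
same data as the error $f-\sigma_Nf$. If $v=f+\E_Nv$, then $\sigma_Nv$ has
the same data as $f$. Thus
\[
\sigma_N\left(f+\E_Nf+\E_N^2f+\cdots\right)
\]
is an interpolant whenever $\E_N$ is a contraction. We check by Schur's
test that this is so when $N$ exceeds a fixed multiple of the reciprocal of
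the minimal separation. Each dyadic block of $f$ is written as the heat
operator applied to a polynomial, so the derivatives fall only on the heat
kernel, where they are controlled by hypothesis.

The individual tools are not new. Successive correction is the device
behind the open mapping theorem, and is familiar in irregular
sampling~\cite{fg}. The dyadic decomposition, the estimate for the
derivatives of the mask, and the use of disjoint supports are taken
from~\cite{cgm}, and our contraction estimate does the work of the
coefficient inequalities there. Localization estimates such as
Lemma~\ref{loclemma} are well known (cf.~\cite{mm}, \cite[Theorem~3.1]{kp},
\cite[Section~4.2]{cgm}). Our proof of that lemma is a pointwise version of
the functional calculus of Dixmier~\cite{dixmier},
Hulanicki~\cite{hulanicki}, and Hebisch~\cite{hebisch}, where factoring out
a heat operator is also standard. What we add is the arrangement of these
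tools into a short proof, which quotes no result from any of these papers.

We state the theorems in Section~\ref{mainsect} and their hypotheses in
Section~\ref{asssect}. Sections~\ref{prepsect}, \ref{repsect}, and
\ref{approxsect} contain the kernel estimate, the decomposition of the
error, and the contraction estimate, respectively. The geometric series is
summed in Section~\ref{pfsect}.

\section{Main results}\label{mainsect}

The setting is that of~\cite{cgm}. Let $(\XX,\rho)$ be a metric space with
a complete Borel probability measure $\mu^*$, and let $\|\circ\|_p$ be the
norm of $L^p=L^p(\mu^*)$. Let $0=\lambda_0\le\lambda_1\le\cdots$ tend to
infinity, and let $\{\phi_\nu\}_{\nu=0}^\infty$ be an orthonormal system of
real, bounded, continuous functions with $\phi_0\equiv1$. We write
\[
\Pi_n=\operatorname{span}\{\phi_\nu:\lambda_\nu<n\},\qquad
\Pi_\infty=\bigcup_{n>0}\Pi_n,\qquad
\hat f(\nu)=\int_\XX f\phi_\nu\,d\mu^*.
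\]
Following~\cite{mm}, the members of $\Pi_n$ are called diffusion
polynomials of degree $<n$. The number $q>0$ below is the dimension of the
space in the sense of \eqref{ball}, and $S>q$ is a fixed integer.

\begin{definition}\label{maskdef}
An even function $b\in C^{S+1}(\RR)$ is a \emph{mask of type $\beta$} if
$b(t)=(1+t)^{-\beta}F_b(\log t)$ for $t>0$, where
$F_b,F_b',\dots,F_b^{(S+1)}$ are bounded on $\RR$ and $\inf F_b>0$.
\end{definition}

The Sobolev class $\W$ consists of those $f\in L^p$ for which some
$f^{(b)}\in L^p$ satisfies
\[
\hat f(\nu)=b(\lambda_\nu)\widehat{f^{(b)}}(\nu),\qquad \nu=0,1,\dots,
\]
and its norm is $\|f\|_{\W}=\|f^{(b)}\|_p$. Here, as in~\cite{cgm}, this
definition presupposes that an element of $L^p$ is determined by its
coefficients. Since $b$ is positive, $\Pi_\infty\subset\W$.

The data are given by linear operators $L_1,\dots,L_R$ of orders
$q_1,\dots,q_R$, evaluated at distinct nodes $y_1,\dots,y_M\in\XX$,
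$M\ge2$, with minimal separation
\[
\eta=\min_{j\ne \ell}\rho(y_j,y_\ell).
\]
We say that $P$ \emph{interpolates} $f$ if
\begin{equation}\label{interp}
L_k(P)(y_j)=L_k(f)(y_j),\qquad k=1,\dots,R,\ j=1,\dots,M.
\end{equation}
Proposition~\ref{repprop} will show that these values are well defined for
$f\in\W$.

\medskip\noindent
\textbf{Constant convention.}
\emph{The letters $c,c_1,\dots$ stand for positive constants which may
change from one occurrence to the next. They may depend on the space, the
operators, $p$, $b$, and the constants in Section~\ref{asssect}, but never
on the nodes, their number, the degree, or the target function. We write
$A\sim B$ for $c_1A\le B\le c_2A$.}
\medskip

The following theorem, applied with $N=N^*$ to each set of nodes in an
interpolation matrix, gives \cite[Theorem~2.2]{cgm}.

\begin{theorem}\label{maintheo}
Let $1\le p\le\infty$, let $b$ be a mask of type
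$\beta>\max_kq_k+q/p$, and let the assumptions of Section~\ref{asssect}
hold. There is an integer $N^*\sim\eta^{-1}$ such that the following
statements are true for every $N\ge N^*$.

\noindent{\rm(a)} There is a mapping $\mathbf P^*:\W\to\Pi_N$ such that,
for every $f\in\W$, $\mathbf P^*(f)$ interpolates $f$ and
\begin{equation}\label{nearbest}
\|f-\mathbf P^*(f)\|_{\W}\le c\inf_{T\in\Pi_N}\|f-T\|_{\W}.
\end{equation}
{\rm(b)} For every $f\in\W$, among the elements of $\Pi_N$ which
interpolate $f$ there is one, $\mathbf P(f)$, of least $\W$ norm. It
satisfies $\|\mathbf P(f)\|_{\W}\le c\|f\|_{\W}$.
\end{theorem}

We will obtain this from a linear version.

\begin{theorem}\label{lineartheo}
Under the same hypotheses, there is an integer $N^*\sim\eta^{-1}$ with the
following property. For every $N\ge N^*$ there is a linear operator
$\mathbf I_N:\W\to\Pi_N$ such that, for every $f\in\W$, $\mathbf I_Nf$
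interpolates $f$ and $\|\mathbf I_Nf\|_{\W}\le c\|f\|_{\W}$.
\end{theorem}

\section{Assumptions}\label{asssect}

All the assumptions in this section are among those of
\cite[Section~3]{cgm}.

\subsection{The space}

Let $\BB(x,r)$ be the closed ball with center $x$ and radius $r$, and let
\[
K_t(x,y)=\sum_{\nu=0}^\infty e^{-\lambda_\nu^2t}\phi_\nu(x)\phi_\nu(y)
\]
be the heat kernel, which need not be positive. We assume that the balls
are compact, that this series converges for $0<t\le1$, and that for some
$q,\kappa>0$ and all $x,y\in\XX$,
\begin{align}
\mu^*(\BB(x,r))&\le cr^q, && r>0,\label{ball}\\
|K_t(x,y)|&\le ct^{-q/2}\exp(-\kappa\rho(x,y)^2/t), &&0<t\le1.
\label{gauss}
\end{align}

We note some immediate consequences. The Schwarz inequality and the
diagonal case of \eqref{gauss} give
\begin{equation}\label{abssum}
\sum_{\nu=0}^\infty e^{-\lambda_\nu^2/n^2}|\phi_\nu(x)\phi_\nu(y)|
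\le cn^q,\qquad n\ge1.
\end{equation}
Taking $1/n^2<t$, we see that the series for $K_t$ converges uniformly for
each $t>0$. So $K_t$ is continuous, and the heat operator
\[
\K_nu(x)=\int_\XX K_{1/n^2}(x,y)u(y)\,d\mu^*(y),\qquad n\ge1,
\]
satisfies $\K_n\phi_\nu=e^{-\lambda_\nu^2/n^2}\phi_\nu$. The case $\nu=0$
yields
\[
1\le cn^q\int_\XX\exp(-\kappa n^2\rho(x,y)^2)\,d\mu^*(y).
\]
For $n=1$, the right side would tend to $0$ along any sequence of points
$x$ going to infinity. Hence $\XX$ is bounded, and so compact. Letting
$n\to\infty$ instead shows that every ball has positive measure. Finally,
\begin{equation}\label{gaussall}
|K_t(x,y)|\le cn^q\exp(-\kappa\rho(x,y)^2/t),\qquad n\ge1,\ t\ge1/n^2.
\end{equation}
This follows from \eqref{gauss} if $t\le1$. If $t>1$, it follows from
\eqref{abssum} with $n=1$ and the boundedness of $\rho$.

\subsection{The operators $L_k$}

We write $L_{k,1}K_t(x,y)=L_k(K_t(\circ,y))(x)$, and assume the following
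for $k=1,\dots,R$.
\begin{enumerate}
\item The linear operator $L_k$ is closed in $L^p$.
\item For some $q_k\ge0$, all $x,y\in\XX$, and $0<t\le1$,
\begin{equation}\label{dgauss}
|L_{k,1}K_t(x,y)|\le ct^{-(q+q_k)/2}\exp(-c_1\rho(x,y)^2/t).
\end{equation}
\item For $j=1,\dots,M$ there is $\psi_{k,j}\in\W$ such that
\begin{equation}\label{dual}
L_i(\psi_{k,j})(y_\ell)=\delta_{i,k}\delta_{\ell,j},\qquad
i=1,\dots,R,\ \ell=1,\dots,M,
\end{equation}
and, with $\chi_j$ denoting the indicator function of $\BB(y_j,\eta/3)$,
\begin{equation}\label{bump}
|\psi_{k,j}^{(b)}|\le c\eta^{q_k-\beta}\chi_j\quad\mbox{almost everywhere.}
\end{equation}
\end{enumerate}

Point values of an element of $L^p$ mean those of its continuous
representative, which is unique because balls have positive measure. The
existence of this representative is understood in \eqref{dgauss} and
\eqref{dual}. Closedness then permits two operations, both of which are
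used in~\cite{cgm} as well, and our convention enters only through them.
First, if $f_m\to f$ in $L^p$ and the continuous functions $L_kf_m$
converge uniformly, their limit is $L_kf$ at every point. Second, $L_k$ may
be taken under the integral sign:\footnote{This is Hille's theorem
\cite[Theorem~3.7.12]{hp}: if $A$ is a closed operator, $F$ takes values in
its domain, and $F$, $AF$ are Bochner integrable, then $\int F$ is in the
domain and $A\int F=\int AF$. It is applied in the separable space $C(\XX)$
to the continuous map $F(y)=K_{1/n^2}(\circ,y)u(y)$. The map $L_kF$ is
bounded by \eqref{dgauss} and has a closed graph. It is measurable because
a map between Polish spaces with a Borel graph is Borel
\cite[Theorem~14.12]{kechris}.} for $u\in\Pi_\infty$, the function
$L_k\K_nu$ is continuous and
\begin{equation}\label{underint}
L_k(\K_nu)(x)=\int_\XX L_{k,1}K_{1/n^2}(x,y)u(y)\,d\mu^*(y),\qquad x\in\XX.
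\end{equation}
Since $\K_1$ maps $\Pi_\infty$ onto itself, $L_kP$ is in particular defined
and continuous for every $P\in\Pi_\infty$.

\begin{example}
Take the trigonometric system on the $q$-dimensional torus, distinct
partial derivatives $L_k=D^{\alpha_k}$ with $q_k=|\alpha_k|$, and
$b(t)=(1+t^2)^{-\beta/2}$ with $\beta$ an even integer. One may then use
$\psi_{k,j}(x)=\zeta((x-y_j)/\eta)(x-y_j)^{\alpha_k}/\alpha_k!$, where
$\zeta$ is a fixed smooth function with small support which equals $1$ near
the origin. Manifolds are discussed in \cite[Section~3]{cgm}.
\end{example}

It is further assumed in~\cite{cgm} that the $L_k$ are local, that
$\psi_{k,j}$ itself has small support, and that $L_i\psi_{k,j}$ vanishes
identically for $i\ne k$. We will not use these conditions.

\section{Preparatory results}\label{prepsect}

\subsection{Integral operators}

We recall Schur's test. If $\int_\XX|Z(x,y)|\,d\mu^*(y)\le A_1$ for all $x$
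and $\int_\XX|Z(x,y)|\,d\mu^*(x)\le A_2$ for all $y$, then
\begin{equation}\label{schur}
\left\|\int_\XX Z(\circ,y)u(y)\,d\mu^*(y)\right\|_p
\le A_1^{1-1/p}A_2^{1/p}\|u\|_p.
\end{equation}
This is clear for $p=\infty$. For $p<\infty$, integrate the H\"older
inequality $|\int Zu|^p\le A_1^{p-1}\int|Z||u|^p$ with respect to $x$.

All our kernels will be compared with the symmetric kernel
\[
w_n(x,y)=n^q(1+n\rho(x,y))^{-S},\qquad n>0.
\]
By Fubini's theorem, \eqref{ball}, and the inequality $S>q$,
\begin{equation}\label{wint}
\int_\XX w_n(x,y)\,d\mu^*(y)
=Sn^q\int_0^\infty\frac{\mu^*(\BB(x,r/n))}{(1+r)^{S+1}}\,dr\le c.
\end{equation}
Hence a kernel dominated by $w_n$ defines an operator on $L^p$ of norm at
most $c$. By \eqref{gauss} and \eqref{dgauss},
\begin{equation}\label{dominated}
|K_{1/n^2}|\le cw_n,\qquad |L_{k,1}K_{1/n^2}|\le cn^{q_k}w_n,\qquad n\ge1.
\end{equation}

\subsection{Localized kernels}

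For a function $H$ on $[0,\infty)$ which vanishes on $[1,\infty)$, put
\begin{align*}
\Phi_n(H;x,y)&=\sum_\nu H(\lambda_\nu/n)\phi_\nu(x)\phi_\nu(y),\\
\sigma_n(H;f)&=\sum_\nu H(\lambda_\nu/n)\hat f(\nu)\phi_\nu.
\end{align*}
The operator $\sigma_n(H;\circ)$ has kernel $\Phi_n(H;\circ,\circ)$ and
takes values in $\Pi_n$.

\begin{lemma}\label{loclemma}
Let $H\in C^{S+1}[0,\infty)$ be constant on $[0,1/4]$ and vanish on
$[1,\infty)$, and let $|H|,|H'|,\dots,|H^{(S+1)}|\le A$. Then for $n\ge1$,
\begin{equation}\label{loc}
|\Phi_n(H;x,y)|\le cAw_n(x,y),\qquad x,y\in\XX.
\end{equation}
Consequently, $\|\sigma_n(H;f)\|_p\le cA\|f\|_p$ for $f\in L^p$.
\end{lemma}

\begin{proof}
Fix $x,y$, and put $d=n\rho(x,y)$ and
$s_\nu=e^{-\lambda_\nu^2/n^2}\in(0,1]$. The function
\[
G(s)=s^{-1}H\bigl(\sqrt{|\log s|}\bigr),\qquad 0<s<2\pi,
\]
vanishes outside $[1/e,e]$ and equals $H(0)/s$ when $|\log s|\le1/16$. Its
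$2\pi$-periodic extension is therefore of class $C^{S+1}$, with norm at
most $cA$. Integration by parts gives
$G(s)=\sum_{\ell\in\ZZ}\gamma_\ell e^{i\ell s}$ with
$|\gamma_\ell|\le cA(1+|\ell|)^{-S-1}$. Since
$H(\lambda_\nu/n)=s_\nu G(s_\nu)$, we have
$\Phi_n(H;x,y)=\sum_\ell\gamma_\ell U_\ell$, where
\[
U_\ell=\sum_{\nu=0}^\infty s_\nu e^{i\ell s_\nu}\phi_\nu(x)\phi_\nu(y)
=\sum_{m=1}^\infty\frac{(i\ell)^{m-1}}{(m-1)!}K_{m/n^2}(x,y).
\]
The double series rearranged here converge absolutely by \eqref{abssum}.

The first expression for $U_\ell$ and \eqref{abssum} give
$|U_\ell|\le cn^q$. To use the second, let $a=e^{1/(4\kappa)}$. Since
$\kappa d^2/m+m/(4\kappa)\ge d$, \eqref{gaussall} shows that
$|K_{m/n^2}(x,y)|\le cn^qa^me^{-d}$. Summing over $m$ gives
$|U_\ell|\le cn^qe^{a|\ell|-d}$. We use this bound when $a|\ell|\le d/2$
and the first one otherwise, and obtain
\[
|\Phi_n(H;x,y)|\le cAn^q\Bigl(e^{-d/2}
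+\sum_{|\ell|>d/(2a)}(1+|\ell|)^{-S-1}\Bigr)\le cAn^q(1+d)^{-S}.
\]
This is \eqref{loc}. The last assertion follows from \eqref{schur} and
\eqref{wint}.
\end{proof}

From now on we fix $h\in C^\infty[0,\infty)$ with $h=1$ on $[0,1/2]$ and
$h=0$ on $[1,\infty)$, and write $\sigma_Nf=\sigma_N(h;f)$. Since
$(\sigma_Nf)^{(b)}=\sigma_N(f^{(b)})$, the lemma gives
\begin{equation}\label{sigmabd}
\|\sigma_Nf\|_{\W}\le c\|f\|_{\W},\qquad N\ge1.
\end{equation}

\section{Integral representation}\label{repsect}

The hypotheses of Theorem~\ref{maintheo} are in force in the rest of the
paper. Here we express the data of $f-\sigma_Nf$ in terms of the heat
kernel at the scales $\D_N=\{2N,4N,8N,\dots\}$.

\begin{prop}\label{repprop}
Let $f\in\W$ and $N\ge1$. Then each $L_kf$ is defined and continuous.
Moreover, there are $u_n\in\Pi_n$, $n\in\D_N$, such that
\begin{equation}\label{unbd}
\|u_n\|_p\le cn^{-\beta}\|f\|_{\W},
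\end{equation}
and for $k=1,\dots,R$ and every $x\in\XX$,
\begin{equation}\label{rep}
L_k(f-\sigma_Nf)(x)
=\sum_{n\in\D_N}\int_\XX L_{k,1}K_{1/n^2}(x,y)u_n(y)\,d\mu^*(y).
\end{equation}
\end{prop}

\begin{proof}
Put
\[
H_n(t)=e^{t^2}\bigl(h(t)-h(2t)\bigr)b(nt),\qquad
u_n=\sigma_n(H_n;f^{(b)}).
\]
The function $H_n$ is supported on $[1/4,1]$. On this interval
$b(nt)=n^{-\beta}(t+1/n)^{-\beta}F_b(\log n+\log t)$, so $H_n$ and its
first $S+1$ derivatives are bounded by $cn^{-\beta}$. Thus
Lemma~\ref{loclemma} gives \eqref{unbd}.

Comparing coefficients, we find $\K_nu_n=\sigma_nf-\sigma_{n/2}f$. By
\eqref{dominated}, $\|\K_nu_n\|_p\le c\|u_n\|_p$. Since $\beta>0$, the
series $\sum_{n\in\D_N}\K_nu_n$ converges in $L^p$. Its $\nu$-th
coefficient telescopes to $(1-h(\lambda_\nu/N))\hat f(\nu)$, so its sum is
$f-\sigma_Nf$.

Next, \eqref{wint} and the bound $w_n\le n^q$ show that
$\|w_n(x,\circ)\|_{p'}\le cn^{q/p}$, where $1/p+1/p'=1$. By
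\eqref{underint}, \eqref{dominated}, and H\"older's inequality,
\[
\sup_{x\in\XX}|L_k(\K_nu_n)(x)|\le cn^{q_k+q/p}\|u_n\|_p
\le cn^{q_k+q/p-\beta}\|f\|_{\W}.
\]
The exponent is negative, so $\sum_{n\in\D_N}L_k\K_nu_n$ converges
uniformly. As $L_k$ is closed, this continuous sum is $L_k(f-\sigma_Nf)$,
and \eqref{underint} gives \eqref{rep}. Since $\sigma_Nf\in\Pi_\infty$,
$L_kf$ is defined and continuous as well.
\end{proof}

\section{An approximation result}\label{approxsect}

Define a linear operator on $\W$ by
\[
\E_Nf=\sum_{k=1}^R\sum_{j=1}^ML_k(f-\sigma_Nf)(y_j)\,\psi_{k,j}.
\]
By \eqref{dual}, $\E_Nf$ interpolates $f-\sigma_Nf$. The error
$f-\sigma_Nf$ need not be small relative to $f$ in $\W$, but this
interpolant of it is.

\begin{theorem}\label{contractiontheo}
Let $\delta=\beta-q/p-\max_kq_k>0$. If $N\ge\max(1,1/\eta)$, then
\begin{equation}\label{contraction}
\|\E_Nf\|_{\W}\le c(N\eta)^{-\delta}\|f\|_{\W},\qquad f\in\W.
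\end{equation}
\end{theorem}

\begin{proof}
For $n\in\D_N$, let $Z_n(x,y)=\sum_{j=1}^M\chi_j(x)w_n(y_j,y)$. By
\eqref{bump}, \eqref{rep}, and \eqref{dominated}, for almost all $x$,
\begin{equation}\label{pointwise}
|(\E_Nf)^{(b)}(x)|\le c\sum_{k=1}^R\sum_{n\in\D_N}
\eta^{q_k-\beta}n^{q_k}\int_\XX Z_n(x,y)|u_n(y)|\,d\mu^*(y).
\end{equation}
The balls $\BB(y_j,\eta/3)$ are disjoint, so for each $x$ at most one term
in the definition of $Z_n(x,y)$ is nonzero. If $x\in\BB(y_j,\eta/3)$, then,
since $n\eta\ge1$,
\[
1+\rho(x,y)/\eta\le 4/3+\rho(y_j,y)/\eta\le2\bigl(1+n\rho(y_j,y)\bigr).
\]
Hence $Z_n\le2^S(n\eta)^qw_{1/\eta}$. Together with \eqref{wint}, these two
observations give, respectively,
\[
\int_\XX Z_n(x,y)\,d\mu^*(y)\le c,\qquad
\int_\XX Z_n(x,y)\,d\mu^*(x)\le c(n\eta)^q.
\]
By \eqref{schur}, the operator with kernel $Z_n$ has norm at most
$c(n\eta)^{q/p}$ on $L^p$. Taking norms in \eqref{pointwise} and using
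\eqref{unbd}, we conclude that
\[
\|\E_Nf\|_{\W}\le c\sum_{k=1}^R\sum_{n\in\D_N}
(n\eta)^{q_k+q/p-\beta}\|f\|_{\W}\le c(N\eta)^{-\delta}\|f\|_{\W}.
\qedhere
\]
\end{proof}

\section{Proofs of the main results}\label{pfsect}

\begin{proof}[Proof of Theorem~\ref{lineartheo}]
With $c$ as in \eqref{contraction}, fix
$C\ge\max(1,\operatorname{diam}\XX)$ such that $cC^{-\delta}\le1/2$, and
let $N^*=\lceil C/\eta\rceil$. Since $\eta\le C$, we have
$C/\eta\le N^*\le2C/\eta$. For $N\ge N^*$, the operator $\E_N$ has norm at
most $1/2$ on $\W$. Its range is finite dimensional, hence complete. So for
$f\in\W$ the series
\[
v=f+\E_Nf+\E_N^2f+\cdots
\]
converges in $\W$, and its sum satisfies $v=f+\E_Nv$ and
$\|v\|_{\W}\le2\|f\|_{\W}$. Put $\mathbf I_Nf=\sigma_Nv\in\Pi_N$. This is
linear in $f$, and $\|\mathbf I_Nf\|_{\W}\le c\|f\|_{\W}$ by
\eqref{sigmabd}. Since $\E_Nv$ interpolates $v-\sigma_Nv$, we have for all
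$k$ and $j$,
\[
L_k(f)(y_j)=L_k(v)(y_j)-L_k(\E_Nv)(y_j)=L_k(\sigma_Nv)(y_j).
\]
Thus $\mathbf I_Nf$ interpolates $f$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{maintheo}]
Let $N^*$ be as above and $N\ge N^*$. Choose a best approximation $T$ to
$f$ in $\W$ from the finite dimensional space $\Pi_N$, and put
\[
\mathbf P^*(f)=T+\mathbf I_N(f-T).
\]
This polynomial interpolates $f$, and
\[
\|f-\mathbf P^*(f)\|_{\W}\le\|f-T\|_{\W}+\|\mathbf I_N(f-T)\|_{\W}
\le c\|f-T\|_{\W}.
\]
This proves (a). The elements of $\Pi_N$ which satisfy \eqref{interp} form
a finite dimensional affine space containing $\mathbf I_Nf$. The norm
attains its minimum on this space, and the minimum is at most
$\|\mathbf I_Nf\|_{\W}\le c\|f\|_{\W}$. This proves (b).
\end{proof}

\section{Conclusions}

The interpolation theorem of Chandrasekaran, Gorman, and Mhaskar follows
from one kernel estimate, a dyadic decomposition, and Schur's test. The
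part of $f$ at frequency $n\ge1/\eta$ can be corrected at the nodes at a
relative cost $c(n\eta)^{-\delta}$ in the Sobolev norm. The condition
$\beta>\max_kq_k+q/p$ makes these costs summable, and a degree
$N\ge C/\eta$ makes their sum at most $1/2$. A geometric series then
supplies the interpolant.

\end{document}
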